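# The optimality gap of online safe control in a random minefield

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the optimality that is lost when safety is enforced online from local information. A planar single-integrator robot with quadratic cost must reach a distant goal among unit-disc mines, placed by a Poisson process of any intensity $\nu$ below the percolation threshold. We consider all safe controllers that sense mines within a range $R$. They may use unlimited memory and computation, and a critic trained on the full map whose size is sublinear in the distance to the goal. Let $G(R)$ be their least normalized excess cost over the state-constrained optimum, as that distance tends to infinity. We prove that $\limsup_{R\to\infty}\ln G(R)/\ln R=\chi-1$, where $\chi$ is the fluctuation exponent of the shortest safe path, and that $1/5\le\chi\le1/2$. At every range $R\ge2$, the gap is at least a fixed negative power of $R$. In sparse minefields, the constraints themselves cost order $\nu^2$, whereas enforcing them online costs order $\nu^2+\nu/R$.

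*Key words:* Safe reinforcement learning; Optimal control; State constraints; First-passage percolation.

## 1. Introduction

Safe reinforcement learning (RL) aims to solve optimal control problems online without violating state constraints. A common design pairs a learned policy with a safeguard that acts near obstacles. Examples include barrier-function quadratic programs [2], safeguarding controllers with constant gain [3], and the Actor-Critic-Identifier-Lagrangian (ACIL) algorithm of Bandyopadhyay and Bhasin [1], which estimates the state-dependent Lagrange multiplier of [4].

The aim of [1] is to narrow the gap between safety and optimality. One of its tests is a mobile robot among randomly placed mines. There the online methods remain costlier than an offline solution, even when the dynamics are known. This raises a question about every such design: in a large minefield, how much of the gap can be removed by a better multiplier, a better critic or a longer look-ahead?

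For linear systems with strongly convex costs and no obstacles, the loss due to a finite preview decays exponentially in its length [5,6]. Among unknown obstacles, there are complete navigation rules [9] and worst-case competitive ratios [7,8]. For random obstacles, [10] studies the existence of collision-free flight at a given speed. These results do not give the optimality gap in a typical minefield.

We approach the question through first-passage percolation [11]. The standard deviation of the shortest path length over a distance $L$ is expected to grow like $L^\chi$, with the conjectured planar value $\chi=1/3$. Our bound $\chi\le1/2$ adapts arguments from [12–14], and our bound $\chi\ge1/5$ adapts those of [15,16]. Relations between $\chi$ and other exponents are obtained in [17,18] under regularity hypotheses. The closest probabilistic work is that of Basu, Sidoravicius and Sly [19], who prove concentration on the scale of the standard deviation, and scaling relations, for several rotationally invariant planar models. Our multiscale step is similar in spirit. Choosing among independent routes was used to bound mean passage times in [20]. These works concern paths chosen with the whole environment known. All the first-passage estimates needed here are proved below.

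### 1.1 Contributions

The results concern the planar Poisson model of Section 2, in the limit of a distant goal.

First, we identify the decay exponent of the optimality gap (Theorem 1). For every $\varepsilon>0$, we have $G(R)\le R^{\chi-1+\varepsilon}$ for all large $R$, and $G(R)\ge R^{\chi-1-\varepsilon}$ for arbitrarily large $R$. The exponent $1-\chi$ lies in $[1/2,4/5]$. No scaling hypothesis is assumed.

Second, we show that $G(R)\ge R^{-K}$ for all $R\ge2$, where $K$ depends on $\nu$. Hence no finite-range safeguard attains the constrained optimum with a critic of sublinear size, however that critic is trained. The exponential benefit of preview found in convex problems is lost.

Third, we obtain matching upper and lower bounds in sparse minefields (Theorem 2). At a fixed range, the cost of enforcing safety online exceeds the unavoidable cost of safety by a factor of order $1/\nu$.

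### 1.2 Notation

We write $x=(x_1,x_2)$ and $e=(1,0)$. The coordinate $x_2$ is called the height. The closed disc of radius $r$ about the origin is $B(r)$, and $|\gamma|$ is the length of a curve $\gamma$. Positive constants $c,C$ may change from line to line. Except in Section 6, they may depend on $\nu$.

## 2. Problem Formulation

We take the robot and cost of [1], with the drift at its true value of zero and the goal moved to $z=De$:
$$\dot x=u,\qquad x(0)=0,\qquad J=\int_0^\infty\Big(\|x-z\|^2+\tfrac12\|u\|^2\Big)dt .$$
Along a given curve, $J\ge\sqrt2\int\|x-z\|\,ds$, with equality at speed $\sqrt2\|x-z\|$. Without mines, the optimal cost is therefore $J_0=D^2/\sqrt2$. If $\ell(a)$ is the length travelled before reaching the line $x_1=a$, then
$$J\ge\sqrt2\int_0^D\ell(a)\,da. \tag{1}$$

The mines are open unit discs with set of centres $\omega$. The safe set $\mathcal C$ is the complement of their union, and a curve is *safe* if it lies in $\mathcal C$. A *cluster* is a connected component of the union of the mines.

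**Assumption 1.** The set $\omega$ is a Poisson process of intensity $\nu\in(0,\nu_c)$, where $\nu_c$ is the threshold for the existence of an unbounded cluster.

We use two standard consequences. The number of mines in the cluster of a mine added at the origin has an exponential tail [21, Section 10.1]. Also, $\mathcal C$ almost surely has exactly one unbounded component $\mathcal C_\infty$ [22, Chapter 4]. For $\nu>\nu_c$ it has none. Almost surely, no two boundary circles are tangent and no three share a point.

Let $F_D=\{0,z\in\mathcal C_\infty\}$. The Harris–FKG inequality gives $\mathbb P(F_D)\ge\mathbb P(0\in\mathcal C_\infty)^2>0$. We write $\mathbb P_D$ and $\mathbb E_D$ for conditioning on $F_D$. The least cost of a safe trajectory, when $\omega$ is known, is denoted by $J^*$.

**Definition 1 (Online controller).** A controller of range $R\ge2$ with a $b$-bit critic consists of:

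- a random seed $U$ independent of $\omega$;
- a critic $W=W(\omega,U)$ taking at most $2^b$ values;
- a measurable map from $(U,W,\omega)$ to trajectories.

For fixed $U$ and $W$, changing $\omega$ at distance greater than $R$ from $x([0,t])$ must leave the trajectory on $[0,t]$ unchanged. The trajectory must be safe $\mathbb P_D$-almost surely.

**Problem 1.** Determine the optimality gap
$$G(R)=\inf\ \liminf_{D\to\infty}\frac{\mathbb E_D[J-J^*]}{J_0},$$
where the infimum is over all families of controllers of range $R$, indexed by $D$, with $b=o(D)$.

The function $G$ is nonnegative and nonincreasing. Our upper bounds also hold with $b=0$ and with an upper limit in $D$.

**Remark 1.** Definition 1 allows arbitrary online learning. Consider ACIL with a basis that does not depend on the map. It has finite range if the obstacle terms of its barrier are cut off at a bounded distance and its extrapolation points stay within a bounded distance of the robot. This holds for any update laws and any multiplier computed from these data. Weights trained beforehand and stored with finite precision form a critic. Barrier terms of unbounded support are not covered.

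### 2.1 Feasibility

Let $S(\mathcal A)$ be the number of mines in the clusters that meet a bounded set $\mathcal A$. If $a$ is the area of the unit neighbourhood of $\mathcal A$, then
$$\mathbb E\,S(\mathcal A)^p\le C_p\,\nu a\,(1+\nu a)^{p-1},\qquad p=1,2,\dots \tag{2}$$
Indeed, if $M$ centres lie in that neighbourhood, then $S^p$ is at most $M^{p-1}$ times the sum of the $p$-th powers of their cluster sizes. The Mecke formula and Cauchy–Schwarz give (2).

Define the *price* of any curve, safe or not, by $\Pi(\gamma)=|\gamma|+4\pi S(\gamma)$.

**Lemma 1.** *If the endpoints of $\gamma$ lie in $\mathcal C_\infty$, they are joined by a safe curve of length at most $\Pi(\gamma)$.*

**Proof.** We use boundary following as in [9]. Follow $\gamma$ until it is about to enter a cluster. Walk once around the outer boundary of that cluster, continue to the point of this boundary that $\gamma$ visits last, and resume $\gamma$. The outer boundary is a safe Jordan curve with length at most $2\pi$ per mine. The rest of $\gamma$ stays outside it, because $\gamma$ ends in $\mathcal C_\infty$. Each cluster is therefore handled at most once. ∎

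Let $x^*$ be a nearest point of $\mathcal C_\infty$ to $x$. It is almost surely unique for fixed $x$. If $x\notin\mathcal C_\infty$, then $x^*$ lies on the outer boundary of a cluster, and this boundary encloses $x$. Hence $\|x-x^*\|$ has an exponential tail.

## 3. Constrained optimal control with a known map

Let $T(x,y)$ be the length of the shortest safe curve, or *geodesic*, from $x^*$ to $y^*$. Put $T_L=T(0,Le)$. The function $T$ satisfies the triangle inequality, and its law is invariant under isometries.

Lemma 1, (2) and subdivision into unit steps give $\mathbb E\,T_L^p\le C_p(1+L)^p$. These bounds and those of Section 2.1 are uniform for $\nu$ bounded away from $\nu_c$. By subadditivity,
$$\mu=\mu(\nu)=\lim_{L\to\infty}\frac{\mathbb ET_L}{L}\ge1,\qquad A(L):=\mathbb ET_L-\mu L\ge0 . \tag{3}$$

**Definition 2 (Fluctuation exponent).**
$$\chi=\limsup_{L\to\infty}\frac{\ln\sqrt{\operatorname{Var}T_L}}{\ln L}.$$

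### 3.1 Uniform estimates

Let $N\to\infty$ along a fixed unbounded set $\mathcal N$. We will take $\mathcal N=[2,\infty)$, except in the proof of Theorem 1(iii).

- A *scale* is a number in $[N^{1/p},N^p]$ for some fixed $p$. Statements about all scales hold for each $p$, uniformly on that interval.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-q})$ for every $q$.
- We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\varepsilon Y$ w.o.p. for every $\varepsilon>0$.

Our variables have polynomially bounded moments, so these estimates pass to expectations.

By Section 2.1 and a union bound, the following hold simultaneously throughout $B(N^p)$. Cluster sizes, distances $\|x-x^*\|$ and diameters of bounded components of $\mathcal C$ are $O_\prec(1)$. Also $T(x,y)\prec1+\|x-y\|$.

Let $\alpha\in[0,1]$ be the least exponent such that $T_L-\mu L\prec L^\alpha$ at all scales. We will show that $\alpha=\chi$ when $\mathcal N=[2,\infty)$. Simultaneously for $x,y\in B(N^p)$,
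$$T(x,y)=\mu\|x-y\|+O_\prec(1+\|x-y\|^\alpha). \tag{4}$$
To see this, use the preceding bound when $\|x-y\|\le N^\varepsilon$, and otherwise take a union bound over pairs of lattice points. The lower bound in (4) applies to the length of every safe curve from $x$ to $y$, since bounded components of $\mathcal C$ are small.

Suppose that a safe curve starts within $O_\prec(1)$ of the origin, ends at abscissa $L+O_\prec(1)$, and has length at most $\mu L+O_\prec(L^\alpha)$. Split it at any of its points $v$ and apply (4) to both parts. This gives
$$\|v\|-v_1\prec L^\alpha,\qquad\text{and hence}\qquad v_2\prec L^{(1+\alpha)/2}. \tag{5}$$

**Lemma 2.** *Let $s=L^\sigma$ with $0\le\sigma<1$ fixed. There is a deterministic set $\mathcal G$ of at most $C(L/s)^2$ points on the circle $\|x\|=L$ such that*
$$2A(L)-A(2L)\le2\,\mathbb E\max_{x\in\mathcal G}|T(0,x)-\mathbb ET_L|+O_\prec(s^\alpha).$$

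**Proof.** Place the points of $\mathcal G$ at spacing $s^{(1+\alpha)/2}$ along the arcs where $|x_2|\le(L/s)L^{(1+\alpha)/2}$.

On the geodesic for $T_{2L}$, let $v$ be the first point at distance $L-s$ from $0$. Let $v'$ be the last point at distance $L-s$ from $2Le$. The part between them contains an arc with endpoints $2s$ apart, so its length is at least $2\mu s-O_\prec(s^\alpha)$.

By (5), w.o.p. some $x\in\mathcal G$ satisfies $\|x-v\|^2\le s^2+s^{1+\alpha}$. Then (4) gives $T(0,v)\ge T(0,x)-\mu s-O_\prec(s^\alpha)$. The symmetric estimate holds for $T(v',2Le)$. Add the three parts and take expectations. ∎

If $2A(L)-A(2L)\le CL^a$ for all large $L$, where $a<1$, then
$$A(L)=O(L^a). \tag{6}$$
This follows by summing the bounds on $A(2^jL)/(2^jL)-A(2^{j+1}L)/(2^{j+1}L)$ over $j\ge0$.

**Lemma 3.** *We have $\alpha\le1/2$.*

**Proof.** It suffices to treat $\mathcal N=[2,\infty)$, since shrinking $\mathcal N$ cannot increase $\alpha$. The Appendix proves that $T_L-\mathbb ET_L\prec L^{1/2}$. Lemma 2 with $s=1$, followed by (6), gives $A(L)\prec L^{1/2}$. ∎

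We also need a local version of $T$. Let $\hat T(x,y)$ be the least price of a curve from $x$ to $y$ of length at most $2\mu\|x-y\|$. Here the price is computed using only the mines centred within $4\mu\|x-y\|$ of $x$. If $\|x-y\|$ is a scale, then w.o.p. this is the true price of every such curve. Lemma 1 and (4) give
$$\hat T(x,y)=T(x,y)+O_\prec(1). \tag{7}$$

### 3.2 Dependence on the density

The next lemma is a quantitative form of strict monotonicity (cf. [23] for lattice models).

**Lemma 4.** *There is an absolute constant $c_0>0$ such that, for $0<\nu<\nu'<\nu_c$,*
$$\mu(\nu')-\mu(\nu)\ge c_0\,(\nu'^2-\nu^2)/\mu(\nu').$$

**Proof.** Work at intensity $\nu'$, and put $r=8/\nu'$ and $n=\lfloor L/r\rfloor$. Suppose that a safe curve from $0$ to $Le$ has vertical variation $V=\int|dx_2|\le n/8$. Cut it at its first visits to the lines $x_1=ir$, and round the heights there to numbers $a_i\in\frac12\mathbb Z$.

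Since $\sum|2a_{i+1}-2a_i|\le2n$, there are at most $16^n$ possible sequences $(a_i)$. At least $n/2$ pieces have vertical variation at most $1/4$. For each of them, the rectangle $(ir,(i+1)r)\times(a_i-\frac12,a_i+\frac12)$ contains no centre. Such a curve therefore exists with probability at most $32^ne^{-4n}\to0$.

Thus, with probability bounded below, some safe curve from $0$ to $Le$ has length $l=(\mu(\nu')+o(1))L$ and $V\ge(\nu'/64-o(1))L$.

Put $a=\nu/\nu'$ and apply $(x_1,x_2)\mapsto(x_1/a,x_2)$ to the curve and the centres. The centres now have intensity $\nu$. The image curve is safe, because no distance decreases. By Cauchy–Schwarz, its length is
$$\frac1a\int_0^l\sqrt{1-(1-a^2)(dx_2/ds)^2}\,ds\le\frac1a\Big(l-\frac{1-a^2}{2}\,\frac{V^2}{l}\Big).$$
By (4), this length is at least $(\mu(\nu)-o(1))L/a$ with probability tending to one. Let $L\to\infty$. ∎

**Lemma 5.** *For every choice of $\mathcal N$, we have $\alpha\ge1/5$.*

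**Proof.** Fix $a\in(\alpha,1)$, and put $L=N$ and
$$Q=[-L,2L]\times[-L^{(1+a)/2},L^{(1+a)/2}].$$
Let $H$ be the event that some curve from $0$ to $Le$ has price at most $\mu(\nu)L+L^a$ and, together with the clusters it meets, stays at distance greater than $2$ from the complement of $Q$. This event depends only on $\omega\cap Q$. By (4) and (5), it holds w.o.p.

Let $\nu'=\nu(1+|Q|^{-1/2})$, where $|Q|$ is the area of $Q$. The likelihood ratio of the two Poisson laws on $Q$ has second moment $\exp((\nu'-\nu)^2|Q|/\nu)=\exp(\nu)$. Hence $H$ also holds w.o.p. at intensity $\nu'$. Lemma 1, the moment bounds and (3) give
$$\mu(\nu')L\le\mathbb E_{\nu'}T_L\le\mu(\nu)L+L^a+C.$$
By Lemma 4, $cL^{(1-a)/4}\le L^a+C$. Therefore $a\ge1/5$. ∎

## 4. Online approximation of the constrained optimal controller

**Definition 3 (Local plan).** A plan of range $R$ and step $r$ is a sequence of curves $\gamma_i(\omega)=ire+\gamma_0(\omega-ire)$, each ending where the next begins. We require that $\gamma_0$ lie in $B(R/3)$, depend only on $\omega\cap B(R/3)$, and satisfy $\mathbb E\,\Pi(\gamma_0)^2<\infty$.

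A plan need not be safe. Safety is supplied by boundary following.

**Lemma 6.** *For each plan of range $R\ge2$, there are controllers of range $R$ with $b=0$ such that*
$$\limsup_{D\to\infty}\mathbb E_DJ/J_0\le\mathbb E\,\Pi(\gamma_0)/r .$$

**Proof.** Concatenate $\gamma_0,\dots,\gamma_{n-1}$, where $n=\lfloor D/r\rfloor$, and join the ends to $0$ and $z$ by segments. Apply the rule of Lemma 1 at speed $\sqrt2\|x-z\|$. The robot can compute every $\gamma_i$ that passes within $R/3$ of its position, so this rule has range $R$.

Put $\Pi_i=\Pi(\gamma_i)$. A cluster met by $\gamma_i$ has diameter at most $\Pi_i$. Apart from two end terms of expectation $O(D)$, on $F_D$ we have
$$J\le\sqrt2\sum_{i<n}(D-ir+R+\Pi_i)\,\Pi_i .$$
The sequence $(\Pi_i)$ is stationary and ergodic. By the ergodic theorem and summation by parts, the right side divided by $J_0$ converges in $L^1$ to $\mathbb E\Pi_0/r$. This convergence survives conditioning on $F_D$, whose probability is bounded below. ∎

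**Lemma 7.** *We have $\mathbb E_DJ^*/J_0\to\mu$ as $D\to\infty$. Moreover, $G(R)\prec R^{\alpha-1}$ at all scales $R$.*

**Proof.** Put $r=R/(12\mu)$, and let $\gamma_0$ attain $\hat T(0,re)$. By (2), (4) and (7), $\mathbb E\Pi(\gamma_0)\le\mu r+O_\prec(r^\alpha)$. Lemma 6 yields controllers with normalized cost at most $\mu+O_\prec(R^{\alpha-1})$. Letting $R\to\infty$ gives $\limsup\mathbb E_DJ^*/J_0\le\mu$.

Conversely, (4) gives $\ell(a)\ge\mu a-o(D)$ for all $a\le D$ and all safe trajectories, with probability tending to one. Now apply (1). ∎

Thus $\mu+G(R)$ is the best normalized cost at range $R$.

## 5. Optimality analysis

An online robot enters each new strip of the minefield at a height chosen without seeing that strip. We show that such blind entries have a mean cost with the same exponent as the fluctuations of $T$.

### 5.1 Information available to the controller

Fix $R$, a strip width $m$ and a family of controllers as in Problem 1. We may assume that $J<\infty$ almost surely, so that every line $x_1=a<D$ is reached. Let $y_i$ be the height at the first visit to $x_1=im$, and put $\ell_i=\ell((i+1)m)-\ell(im)$.

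Let $\mathcal F_i$ be generated by $U$, $W$ and the centres with $x_1\le im+R$. By Definition 1, $y_i$ is $\mathcal F_i$-measurable.

**Lemma 8.** *Fix an integer $j\ge1$. Consider the conditional law under $\mathbb P_D$, given $\mathcal F_i$, of the centres with $im+R<x_1\le(i+j)m+R$. Let $\varepsilon_i$ be its expected total variation distance from the Poisson law. Then $\sum_{0\le i<D/m}\varepsilon_i=o(D)$.*

**Proof.** Given $U$ and $W=w$, the law of $\omega$ is the Poisson law conditioned on $F_D\cap\{W=w\}$. Its mean relative entropy with respect to the Poisson law is therefore at most $\ln(2^b/\mathbb P(F_D))=o(D)$.

Disjoint strips are independent under the Poisson law. By the chain rule, the mean relative entropies of the conditional laws in the statement sum to at most $j\cdot o(D)$. Pinsker's inequality and Cauchy–Schwarz finish the proof. ∎

### 5.2 Crossing a strip from a blind start

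Fix $\beta\in(1/2,1)$, let $m$ be a scale, and put $R=m^\beta$. Consider safe curves $\gamma$ in the strip $R+1\le x_1\le m-1$ that start at a point $p$ of its left edge with $\|p\|\le2R$, and end on its right edge. Define
$$\xi=\min_\gamma\big(\mu\|p\|+|\gamma|\big)-\mu m .$$
Let $Y$ be the final height of a minimizer. An independent fair coin chooses between the highest and the lowest such height. If no curve gives a value at most $m$, set $\xi=m$ and $Y=0$.

Both variables are $O(m)$, and $Y$ is symmetric. Apart from the coin, they depend only on the centres with $R<x_1<m$.

Let $T^{\rm line}$ be the length of the shortest safe curve from $0^*$ to the line $x_1=m$. Then $T^{\rm line}\le T_m+O_\prec(1)$.

**Lemma 9.** *The following hold simultaneously for all positions of the origin in $B(N^p)$:*
$$\xi\le T^{\rm line}-\mu m+O_\prec(R^\alpha), \tag{8}$$
$$T(0,(m,Y))\le\mu m+\xi+O_\prec(R^\alpha). \tag{9}$$
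*Moreover, $\xi\prec m^\alpha$, and all heights on every minimizer are $O_\prec(m^{(1+\alpha)/2})$.*

**Proof.** Stop the curve defining $T^{\rm line}$ at its first visit to $x_1=m-1$. Let $p$ be its last earlier visit to $x_1=R+1$. Since $\beta>\alpha$, (5) gives $\|p\|\le2R$ w.o.p. The part after $p$ is therefore a competitor for $\xi$. By (4), the part before $p$ has length at least $\mu\|p\|-O_\prec(R^\alpha)$. This proves (8), and shows that w.o.p. the default values are not used.

Joining $0^*$ to the start of a minimizer and applying (4) proves (9). Together, (4), (8) and (9) give $\xi\prec m^\alpha$. Finally, for a point $v$ of a minimizer, (4) gives
$$\|p\|+\|v-p\|+(m-v_1)\le m+O_\prec(m^\alpha).$$
The height bound follows as in (5). ∎

**Lemma 10.** *At all scales, $\mathbb E\xi\le m\,G(R)+O_\prec(R^\alpha)$.*

**Proof.** Fix $\varepsilon>0$. Let $H$ be the event that, for every $|y|\le m^5$, every safe curve from $(0,y)$ to $x_1=m$ has length at least
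$$\mu m+\xi(\omega-(0,y))-N^\varepsilon R^\alpha .$$
By (8), and because bounded components of $\mathcal C$ are small, $H$ holds w.o.p. A violating curve has length at most $(\mu+1)m$. Hence $H$ depends only on centres with $|x_1|\le Km$, for a fixed integer $K$.

Now fix a large $N$ and let $D\to\infty$. Put $\xi_i=\xi(\omega-(im,y_i))$. Call $i>K$ *bad* if $H$, translated to $(im,y_{i-K-1})$, fails, or if $\ell_{i-K-1}+\dots+\ell_{i-1}>m^5$. Then
$$\ell_i\ge\mu m+\xi_i-N^\varepsilon R^\alpha-Cm\,\mathbf 1_{\{i\text{ bad}\}} .$$
Apply Lemma 8 with $j=2K+1$. It gives $\mathbb E_D\xi_i\ge\mathbb E\xi-Cm\varepsilon_i$. With Markov's inequality, it also gives
$$\mathbb P_D(i\text{ bad})\le\mathbb P(H^c)+\varepsilon_{i-K-1}+m^{-5}\sum_{l=i-K-1}^{i-1}\mathbb E_D\ell_l .$$
Summing over $i$, we obtain, uniformly in $n<D/m$,
$$(1+Cm^{-4})\,\mathbb E_D\ell(nm)\ge n\big(\mu m+\mathbb E\xi-N^\varepsilon R^\alpha-1\big)-o(D).$$
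By (1) and Lemma 7, $mG(R)\ge\mathbb E\xi-N^\varepsilon R^\alpha-2$. ∎

### 5.3 Blind crossings cannot be cheap

**Lemma 11.** *For any $\mathcal N$ and $\beta$, there is no $\varepsilon>0$ such that $\mathbb E\xi\le O_\prec(m^{\alpha-\varepsilon})$ at all scales $m$.*

**Proof.** Suppose that such an $\varepsilon$ exists. Since $\alpha\ge1/5$, we may decrease it so that $R^\alpha\le m^{\alpha-\varepsilon}$. We will improve the exponent $\alpha$ in both tails of $T_L$, contradicting its definition.

*Step 1: two competing routes.* Given a scale $L$, put
$$k=\lfloor L^\eta\rfloor,\qquad m=\frac{L}{k+2k^{0.95}},\qquad h=m^\alpha .$$
Choose the constant $\eta>0$ so small that $k\le m^\varepsilon$. Then $kR^\alpha\le h$ and $k\,\mathbb E\xi\le O_\prec(h)$.

Starting from a fixed point $z_0$, define $z_{i+1}=z_i+(m,Y_i)$, where $(\xi_i,Y_i)$ is computed from $\omega-z_i$. These pairs use disjoint strips, and $z_i$ depends only on the earlier strips and coins. They are therefore independent copies of $(\xi,Y)$. With $X=\sum_{i<k}\xi_i$, (9) gives
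$$T(z_0,z_k)\le\mu km+X+O_\prec(h).$$
By Lemma 9, the symmetry of $Y$ and Hoeffding's inequality, all the minimizers in this chain stay within $O_\prec(\sqrt{kmh})$ of the initial height.

Run two chains, from $(0,w)$ and $(0,-w)$, where $w=k^{0.55}\sqrt{mh}$. Denote their sums by $X^+$ and $X^-$. W.o.p. each chain equals the one obtained by minimizing only over curves in its own half-plane $\{\pm x_2\ge1\}$. These restricted chains are independent. Up to a total variation error smaller than every power of $1/N$, the pair $(X^+,X^-)$ therefore consists of two independent copies of $X$.

Put $d=k^{0.95}m$. Join the start of each chain to $(-d,0)$, and its end to $(km+d,0)$, by geodesics. By (4), each connection has length at most
$$\mu d+O_\prec(w^2/d+d^\alpha)=\mu d+O_\prec(g),\qquad g:=k^{0.95\alpha}h .$$
Here we used $w^2/d=k^{0.15}h$ and $\alpha\ge1/5$. Choosing the better route gives
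$$T\big((-d,0),(km+d,0)\big)\le\mu L+\min(X^+,X^-)+O_\prec(g). \tag{10}$$
The left side has the law of $T_L$, and its mean is at least $\mu L$ by (3). Since
$$\mathbb E\min(X^+,X^-)=k\,\mathbb E\xi-\tfrac12\mathbb E|X^+-X^-|,$$
we conclude that $\mathbb E|X^+-X^-|\prec g$.

*Step 2: the upper tail.* Truncate the $\xi_i$ at $\pm h'$, where $h'=N^\delta h$ and $\delta>0$ is arbitrary. W.o.p. this changes nothing. Let $Z$ be the difference of two independent copies of the truncated sum, and put $v=\mathbb EZ^2$. Independence and Hölder's inequality give
$$\mathbb EZ^4\le3v^2+4h'^2v,\qquad v^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4 .$$
Hence $\sqrt v\le C(h'+\mathbb E|Z|)$. As $\delta$ is arbitrary, Bernstein's inequality yields $X-\mathbb EX\prec g$. By (10),
$$T_L\le\mu L+O_\prec(L^{\alpha'}),\qquad\alpha'=\alpha(1-\eta/20)<\alpha . \tag{11}$$
As in (4), this upper bound holds simultaneously for all pairs of points in $B(N^p)$. Since $A(L)\ge0$, it also implies
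$$\mathbb E(\mu L-T_L)_+\prec L^{\alpha'}. \tag{12}$$

*Step 3: the lower tail.* Given a scale $L$, choose new parameters
$$k=\lfloor L^{\eta'}\rfloor,\qquad m=L/k,\qquad t=m^\alpha/k,$$
with $\eta'>0$ so small that $k^8\le m^{\alpha-\alpha'}$. On each line $x_1=im$, mark the points whose heights are multiples of $\sqrt{mt}$ and have absolute value at most $km^{(1+\alpha)/2}$. This bound is at most $m$, and each line has $O(k^{3/2})$ marked points.

Call $i\in\{1,\dots,k-2\}$ *exceptional* if $\hat T(x,y)\le3\mu m-t$ for some marked points $x,y$ on the lines $x_1=(i-1)m$ and $x_1=(i+2)m$. By (7), (12) and Markov's inequality, this has probability $O_\prec(k^3m^{\alpha'}/t)$, which is at most $k^{-3}$ for large $N$.

By the locality of $\hat T$, these events are mutually independent for indices separated by a fixed integer $K$. The probability of at least $Kj$ exceptional indices is thus at most $k^jk^{-3j}$. Since $j$ is arbitrary, the number of exceptional indices is $O_\prec(1)$.

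Cut the geodesic for $T_L$ at its first visits $v_i$ to the lines $x_1=im$, for $0<i<k$. By (5), w.o.p. these points lie within the marked range of heights. Suppose that $i$ is not exceptional. Choose the marked points $x$ and $y$ on its two lines with heights nearest to those of $v_i$ and $v_{i+1}$. Both $\|x-v_i\|$ and $\|y-v_{i+1}\|$ are at most $m+t$, so (7) and (11) give
$$T(v_i,v_{i+1})\ge T(x,y)-T(x,v_i)-T(v_{i+1},y)\ge\mu m-O_\prec(t).$$
By (4), each exceptional piece and each of the two end pieces has length at least $\mu m-O_\prec(m^\alpha)$. Adding the pieces,
$$T_L\ge\mu L-O_\prec(kt+m^\alpha)=\mu L-O_\prec\big(L^{(1-\eta')\alpha}\big).$$
Together with (11), this contradicts the minimality of $\alpha$. ∎

### 5.4 The optimality gap

**Theorem 1 (Decay of the optimality gap).** *Under Assumption 1, the following hold.*

*(i) The fluctuation exponent satisfies $1/5\le\chi\le1/2$.*

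*(ii) The optimality gap satisfies*
$$\limsup_{R\to\infty}\frac{\ln G(R)}{\ln R}=\chi-1 .$$

*(iii) There is $K=K(\nu)<\infty$ such that $G(R)\ge R^{-K}$ for every $R\ge2$.*

**Proof.** (i) Take $\mathcal N=[2,\infty)$. By the definition of $\alpha$, we have $\chi\le\alpha$. Suppose that $\chi<\alpha$. Apply Lemma 2 with $\sigma$ close to one, and bound the maximum by the sum over $\mathcal G$. With (6), this gives $A(L)=O(L^{\alpha-\varepsilon})$ for some $\varepsilon>0$. But (8) gives $\mathbb E\xi\le A(m)+O_\prec(m^{\beta\alpha})$, which contradicts Lemma 11. Hence $\chi=\alpha$, and Lemmas 3 and 5 apply.

(ii) The upper bound is Lemma 7. Suppose that $G(R)\le R^{\alpha-1-\delta}$ for some $\delta>0$ and all large $R$. Choose $\beta\in(1/2,1)$ with $1+\beta(\alpha-1-\delta)<\alpha$. Lemma 10 then gives $\mathbb E\xi\le O_\prec(m^{\alpha-\varepsilon})$ for some $\varepsilon>0$, which contradicts Lemma 11.

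(iii) If the claim fails, there are $R_j\ge2$ with $G(R_j)\le R_j^{-j^2}$. Let $N$ run through $N_j=R_j^{\,j}$, and let $\alpha$ be the exponent for this choice of $\mathcal N$. It lies in $[1/5,1/2]$ by Lemmas 3 and 5. Every scale $R$ exceeds $R_j$ for large $j$, so monotonicity gives $G(R)\le N_j^{-j}$. Lemma 10 yields $\mathbb E\xi\le O_\prec(m^{\beta\alpha})$ at all scales. This again contradicts Lemma 11. ∎

**Remark 2.** To obtain a gap of at most $\epsilon$, a range of $\epsilon^{-1/(1-\chi)-o(1)}$ suffices, and no smaller power suffices for all small $\epsilon$. This exponent lies between $5/4$ and $2$. The conjecture $\chi=1/3$, which is neither used nor proved here, would make the limit in (ii) equal to $-2/3$.

## 6. Mobile robot in a sparse minefield

In this section all constants are absolute, and $\asymp$ denotes equality up to such constants. The usual branching-process bound gives $\nu_c\ge1/(4\pi)>1/16$.

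**Theorem 2 (Price of safety).** *For $0<\nu\le1/16$ and $R\ge2$,*
$$\mu-1\asymp\nu^2,\qquad \mu+G(R)-1\asymp\nu^2+\frac{\nu}{R}.$$
*In particular, there is $c>0$ such that $G(R)\asymp\nu/R$ whenever $2\le R\le c/\nu$.*

**Proof.** *Upper bounds.* If $R\le18$, use the straight plan with step $r=1/2$. By (2), $\mathbb E\Pi(\gamma_0)\le r+C\nu$, which suffices.

Otherwise, put $r=\min\{R/18,1/(16\nu)\}\ge1$ and $q=8\nu r\le1/2$. Call the line $x_2=2l$ *lane $l$*. It is *blocked at $i$* if some centre lies in
$$[(i-1)r-1,(i+1)r+1]\times(2l-1,2l+1).$$
For fixed $i$, lanes are blocked independently, each with probability at most $q$. Let $j_i$ be the lowest unblocked lane $l\ge0$, capped at $\lceil r\rceil$. Then $j=\max(j_0,j_1)$ satisfies $\mathbb P(j\ge l)\le2q^l$.

The abscissae of the centres in $[0,r]\times(-1,2j+1)$ divide $[0,r]$ into intervals. Let $\gamma_0$ start at $(0,2j_0)$, follow lane $j_0$, change lanes linearly over the middle half of the longest interval, and follow lane $j_1$ to $(r,2j_1)$. The construction takes place in $B(6r)$, so it defines a plan of range $R$.

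If $j=0$, the price is $r$. Suppose that $j\ge1$, and put $S_l=S([-r-1,2r+1]\times[0,2l])$. Then $S_j\ge j$, and the longest interval has length at least $r/(S_j+1)$. Hence
$$|\gamma_0|-r\le4j^2(S_j+1)/r .$$
If $4(S_j+1)\le r$, both lanes are unblocked and the lane change is safe. Otherwise, the remaining part of the price is at most $4\pi S_j\le CS_j^2/r$. In both cases $\Pi(\gamma_0)-r\le CS_j^3/r$. By (2) and Cauchy–Schwarz,
$$\mathbb E\big[S_j^3\mathbf 1_{\{j\ge1\}}\big]\le\mathbb ES_1^3+\sum_{l\ge2}\big(2q^l\,\mathbb ES_l^6\big)^{1/2}\le Cq .$$
Lemmas 6 and 7 give $\mu+G(R)-1\le C\nu/r\le C(\nu^2+\nu/R)$. Letting $R\to\infty$ gives $\mu-1\le C\nu^2$.

*Lower bounds.* Let the smaller intensity in Lemma 4 tend to zero. This gives $\mu-1\ge c\nu^2$, which settles the case $\nu R\ge1$.

For $\nu R\le1$, use Section 5.1 with $m=2R$. Suppose that a centre lies in
$$(im+R,im+2R)\times(y_i-\tfrac12,y_i+\tfrac12).$$
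To pass it, the robot must change its height by at least $1/2$. Hence
$$\ell_i\ge\sqrt{4R^2+1/4}\ge2R+\frac1{20R}.$$
By Lemma 8, such a centre exists with probability at least $1-\exp(-\nu R)-\varepsilon_i$. In every case $\ell_i\ge2R$. Summing over $i$ and using (1), we obtain
$$\mu+G(R)\ge1+\frac{1-\exp(-\nu R)}{40R^2}\ge1+\frac{\nu}{80R}.$$
The last assertion follows by subtracting $\mu-1\le C\nu^2$. ∎

**Remark 3.** The robot must see a distance of order $1/\nu$, the mean free path, before its excess cost is comparable with that of the constrained optimum. This is much larger than the typical spacing $\nu^{-1/2}$ between mines.

## 7. Conclusion

For a planar single-integrator robot in a subcritical Poisson minefield, we identified the decay exponent of the optimality gap of online safe control as $1-\chi$. The lower bounds cover every finite-range safeguard and every critic of sublinear size. Local planning with boundary following attains the exponent. In sparse minefields, the offline and online costs of safety were determined up to absolute constants. It remains open whether the upper limit in Theorem 1 is a limit and whether $\chi=1/3$. Higher dimensions and systems with inertia are also left for future work.

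## Appendix. Concentration estimate for Lemma 3

We use the following consequence of Talagrand's convex distance inequality [13]. Let $f$ be a function of finitely many independent coordinates. Suppose that each $\omega$ has a set $I(\omega)$ of at most $n$ coordinates such that, for all $\omega'$,
$$f(\omega')\le f(\omega)+a\,\#\{i\in I(\omega):\omega_i\ne\omega_i'\}.$$
Then $\mathbb P(|f-\operatorname{med}f|>t)\le4\exp(-t^2/(4a^2n))$.

Take as coordinates the restrictions of $\omega$ to unit squares. Fix a small $\varepsilon>0$ and put $k=L^\varepsilon$. Delete all clusters with more than $k$ mines, and let $f(\omega)$ be the least price of a curve from $0$ to $Le$ among the remaining clusters.

Clusters are disjoint unions of unit discs, so only boundedly many come within distance $2$ of a given square. The remaining ones contain at most $Ck$ mines in total. Using the straight segment, we get $f\le CkL$. In particular, $f$ depends on finitely many squares.

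Let $I(\omega)$ consist of the squares within distance $2k+4$ of a minimizer. There are at most $Ck^2L$ of them. Consider a remaining cluster of $\omega'$ that meets this curve and is not a remaining cluster of $\omega$. It must come within distance $2$ of a square in $I(\omega)$ on which the two configurations differ. The hypothesis above therefore holds with $a=Ck$, and $f-\operatorname{med}f\prec k^2L^{1/2}$.

W.o.p. no cluster meeting $B(L^2)$ is deleted. Joining the endpoints to $0^*$ and $(Le)^*$ by segments and applying Lemma 1 then gives $f=T_L+O_\prec(1)$. Since $\varepsilon$ is arbitrary, $T_L-\mathbb ET_L\prec L^{1/2}$. ∎
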